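\documentclass[12pt]{article}
\usepackage[british]{babel}
\usepackage{natbib}
\usepackage{mathtools,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=2cm]{geometry}
\usepackage{parskip}
\usepackage[hidelinks]{hyperref}

\newcommand{\hi}{\mathrm{hi}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\mf}{\mathrm{mf}}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\I}{\mathbf I}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\J}{\mathcal J}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\title{Sharp Performance of Multifidelity Likelihood-Free Bayesian Inference with a Hierarchy of Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Likelihood-free Bayesian inference replaces an intractable likelihood by repeated simulation, and multifidelity methods reduce its cost by running a cheap approximate model first.
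For one approximate model, Prescott, Warne and Baker found the allocation of simulations that minimises the product of cost and variance.
We extend their theorem to a hierarchy of $n$ models and determine the order of the resulting optimum.
Consider approximate Bayesian computation with $d$-dimensional data and tolerance $\epsilon$, where simulation to accuracy $\delta$ costs $\delta^{-\gamma}$ and refinements are non-degenerate.
We prove that the optimal cost per unit of precision has order $\epsilon^{-a_n}$, where $a_n=\gamma/[1-(d/(d+\gamma))^n]$.
Two models cannot bring this exponent below $d/2$, whereas order $\log\log(1/\epsilon)$ models reduce the cost to that of a bounded number of high-fidelity simulations.
An explicit algorithm with non-negative, unbiased weights attains the optimum, and no adaptive algorithm using the same number of models improves on it.
We also find the minimax rate for estimating an exact posterior expectation, up to a logarithmic factor in two borderline cases.
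For non-degenerate refinements, its exponent does not depend on $d$.
\end{abstract}

\section{Introduction}\label{s:intro}

Many stochastic models can be simulated but have no tractable likelihood.
Approximate Bayesian computation (ABC) calibrates such a model by keeping the parameter values whose simulated output lies within a tolerance, $\epsilon$, of the data.
Its cost is a product of two factors.
Each simulation must be accurate on the scale of $\epsilon$, and for data in $\mathbb R^d$ only a fraction of order $\epsilon^d$ of the simulations is accepted.
Because of the second factor, the mean squared error (MSE) of rejection ABC with budget $C$ decays as $C^{-4/(d+4)}$ even when exact simulations have unit cost \citep{Barber2015}.

Multifidelity methods use a cheap simulation to decide whether an expensive one is needed.
Lazy ABC \citep{Prangle2016} and multifidelity ABC \citep{Prescott2020} make this decision at random and correct for it by weighting.
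\citet{PWB2021} extended the approach to general likelihood-free weightings, following each low-fidelity simulation with a Poisson number of coupled high-fidelity simulations.
Their main theorem expresses the performance of the algorithm in terms of the Poisson mean, and leads to the optimal choice of that mean.
They left open the use of several approximate models, and noted that the optimal mean depends on unknown functions of a high-dimensional input.
Related two-model methods include cost-optimal sampling rules for model evaluation \citep{Angelopoulos2025} and ABC with pre-filtering \citep{Cao2026}.
Hierarchies have been used in ABC to refine promising paths \citep{Lester2018} and to build multilevel estimators \citep{Jasra2017,Warne2021}.

Our algorithm is a form of splitting and Russian roulette \citep{Kahn1951,Dean2009}.
Variance formulae and square-root allocation rules for such schemes are classical \citep{Ermakov1995}, and Theorem~\ref{thm:performance} below adapts them to the present setting.
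The closest complexity analysis is that of \citet{GilesHajiAli2022}, who branch diffusion paths at fixed times to price digital options, using a conditional small-ball bound similar to ours.
Refining only those simulations that are near a critical set is the basis of the methods of \citet{HajiAli2021} and \citet{Elfverson2022}.
Below the scale of the tolerance we use the control variates of multilevel Monte Carlo \citep{Giles2008,GNR2015}.
The rare event ABC method of \citet{Prangle2018} also attacks the factor $\epsilon^{-d}$.
It does so by Markov chain moves on the random inputs of the simulator, which is a different form of access from the conditional simulation used here.

In this paper, we determine how much each additional model is worth.
Theorem~\ref{thm:main} gives the order of the optimal performance for every number of models, with a lower bound that holds at every hierarchy satisfying our assumptions and against adaptive algorithms.
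It shows that a hierarchy improves on the best two-model method by a power of $1/\epsilon$.
It also shows that repeated refinement of the same simulation is needed to overcome the factor $\epsilon^{-d}$.
Theorem~\ref{thm:exact} then includes the ABC and discretisation biases and gives the minimax rate.
To our knowledge, both theorems are new.

\subsection{Outline}
Section~\ref{s:lf} fixes notation and recalls the two-model result.
Section~\ref{s:mf} defines the hierarchical algorithm and states the main results.
Section~\ref{s:impl} gives mean functions that attain the optimal order without being learned.
We verify the assumptions for examples in Section~\ref{s:eg}, and discuss limitations in Section~\ref{s:end}.
The longer proofs are in the appendices.

\section{Likelihood-free inference}\label{s:lf}

Let $\pi$ be the prior for a parameter $\theta$, and let $y_0$ be the data.
A likelihood-free weighting, $\omega_\hi$, is a function of $\theta$ and of a high-fidelity simulation.
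It defines
\[
L_\hi(\theta)=\E(\omega_\hi\mid\theta),\qquad
Z=\int L_\hi\,\mathrm d\pi,\qquad
\bar G_\hi=\frac1Z\int G L_\hi\,\mathrm d\pi,
\]
where $Z>0$ and $G(\theta)$ is the quantity of interest.
For an importance distribution, $q$, whose support includes that of $\pi$, write $\Delta=G-\bar G_\hi$ and $\Delta_q=\Delta\,\pi/q$.

\subsection{Performance with two models}
Suppose that each iteration draws $\theta\sim q$ and produces a weighting, $\omega$, with $\E(\omega\mid\theta)=L_\hi(\theta)$.
Its performance is measured by
\[
\J=\E(\text{cost of one iteration})\,\E(\Delta_q^2\omega^2).
\]
The ratio $\J/Z^2$ is the cost of an iteration multiplied by the asymptotic variance of the self-normalised estimate of $\bar G_\hi$.
We call it the \emph{cost per unit of precision}.
The value of $\J$ for $\omega=\omega_\hi$ is denoted $\J_\hi$.

\citet{PWB2021} follow a low-fidelity simulation, $\mathbf y_\lo$, with a Poisson number of high-fidelity simulations, of mean $\mu(\theta,\mathbf y_\lo)$.
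They prove that
\begin{equation}\label{eq:two}
\J_\mf[\mu]=\big(\bar c_\lo+\E(\mu c_\hi)\big)\big(V_\mf+\E(\Delta_q^2\eta/\mu)\big).
\end{equation}
Here $\bar c_\lo$ and $c_\hi(\theta,\mathbf y_\lo)$ are the expected simulation costs, $V_\mf=\E\big(\Delta_q^2\,\E(\omega_\hi\mid\theta,\mathbf y_\lo)^2\big)$, and $\eta=\E((\omega_\hi-\omega_\lo)^2\mid\theta,\mathbf y_\lo)$ for a low-fidelity weighting, $\omega_\lo$.

\subsection{Finite budgets}
A self-normalised estimate need not have an MSE, because its denominator can vanish.
For statements about finite budgets we therefore assume that $|G|\le1$.
Given estimates $\hat R$ and $\hat Z$ of the numerator and denominator, let $\hat G$ be the projection of $\hat R/\hat Z$ onto $[-1,1]$ if $\hat Z>0$, and let $\hat G=0$ otherwise.

\begin{lem}\label{lem:ratio}
For all $z>0$ and $g\in[-1,1]$, we have $z|\hat G-g|\le|\hat R-zg|+3|\hat Z-z|$.
\end{lem}
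\begin{proof}
If $\hat Z\le0$, then $|\hat Z-z|\ge z\ge z|\hat G-g|$.
Otherwise, $z|\hat G-g|\le\hat Z|\hat G-g|+2|\hat Z-z|$, and $\hat Z|\hat G-g|\le|\hat R-g\hat Z|\le|\hat R-zg|+|\hat Z-z|$.
\end{proof}

\section{Multifidelity inference}\label{s:mf}

A \emph{hierarchy} is a sequence of random states $X_0=\theta,X_1,X_2,\dots$ in standard Borel spaces, in which each state determines its predecessors.
The state $X_i$ records everything generated in simulating model $i$.
Given a state, we can draw conditionally independent refinements of it.
The symbols $\Prob$ and $\E$, applied to the states, refer to a single path through the hierarchy.

\subsection{Hierarchical likelihood-free importance sampling}

\begin{defn}\label{defn:mf}
Let $\omega_1(X_1),\dots,\omega_n(X_n)$ be weightings, with $\omega_n=\omega_\hi$, and let $\mu_1(X_1),\dots,\mu_{n-1}(X_{n-1})$ be positive mean functions.
Put $W_n(x)=\omega_n(x)$.
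For $i<n$, draw $M\sim\mathrm{Poi}(\mu_i(x))$ and independent refinements $x^{(1)},\dots,x^{(M)}$ of $X_i=x$, and put
\begin{equation}\label{eq:W}
W_i(x)=\omega_i(x)+\frac1{\mu_i(x)}\sum_{m=1}^M\big[W_{i+1}(x^{(m)})-\omega_i(x)\big],
\end{equation}
using independent randomness in each term.
The \emph{multifidelity weighting} is $\omega_\mf=W_1(X_1)$.
\end{defn}

For $n=2$ this is the weighting of \citet{PWB2021}.
Algorithm~\ref{alg:mf} uses it for importance sampling.
The number of iterations is taken to be Poisson so that its mean can be any positive number.

\begin{algorithm}[ht]
\caption{Hierarchical likelihood-free importance sampling.}\label{alg:mf}
\begin{algorithmic}
\Require Prior, $\pi$; importance distribution, $q$; weightings, $\omega_i$; mean functions, $\mu_i$; mean number of iterations, $N$; target function, $G$.
\State Draw $I\sim\mathrm{Poi}(N)$;
\For{$r=1,\dots,I$}
  \State Draw $\theta_r\sim q$, and simulate $X_1$ given $\theta_r$;
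  \State Evaluate $W_1(X_1)$ recursively by \eqref{eq:W}, and set $w_r=W_1(X_1)\,\pi(\theta_r)/q(\theta_r)$;
\EndFor
\State \Return $\hat G$, formed from $\hat R=N^{-1}\sum_r w_rG(\theta_r)$ and $\hat Z=N^{-1}\sum_r w_r$.
\end{algorithmic}
\end{algorithm}

\subsection{Accuracy of multifidelity inference}
Write $\lambda_i=\E(\omega_\hi\mid X_i)$, and assume that the weightings are square integrable for each $\theta$.

\begin{prop}\label{prop:accuracy}
We have $\E(W_i\mid X_i)=\lambda_i$, and hence $\E(\omega_\mf\mid\theta)=L_\hi(\theta)$.
If $\omega_\hi\ge0$ and $\omega_i=0$ for $i<n$, then $\omega_\mf\ge0$.
\end{prop}
\begin{proof}
Use backward induction on $i$.
By Wald's identity, $W_i$ is integrable and has conditional mean $\omega_i+\E(\lambda_{i+1}-\omega_i\mid X_i)=\lambda_i$.
The last claim is immediate from \eqref{eq:W}.
\end{proof}

\subsection{Comparing performance}\label{s:performance}
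Let $c_i(X_{i-1})>0$ be the expected cost of drawing $X_i$ given $X_{i-1}$, and define
\[
N_i=\mu_1\cdots\mu_i,\qquad
\eta_i=\E\big((\lambda_{i+1}-\omega_i)^2\mid X_i\big),\qquad
V_\mf=\E(\Delta_q^2\lambda_1^2),\qquad \bar c_1=\E(c_1).
\]

\begin{thm}\label{thm:performance}
Suppose that $V_\mf>0$, and that $\E(c_i)$ and $\E(\Delta_q^2\omega_i^2)$ are finite for each $i$. Then
\begin{equation}\label{eq:second}
\E(\omega_\mf^2\mid\theta)=\E\Big(\lambda_1^2+\sum_{i=1}^{n-1}\frac{\eta_i}{N_i}\,\Big|\,\theta\Big),
\end{equation}
and the performance of Algorithm~\ref{alg:mf} is
\begin{equation}\label{eq:Jn}
\J_n[\mu]=\Big(\bar c_1+\sum_{i=1}^{n-1}\E(N_ic_{i+1})\Big)\Big(V_\mf+\sum_{i=1}^{n-1}\E\Big(\frac{\Delta_q^2\eta_i}{N_i}\Big)\Big).
\end{equation}
Its infimum over the mean functions is
\begin{equation}\label{eq:Jstar}
\J_n^\star=\Big(\sqrt{\bar c_1V_\mf}+\sum_{i=1}^{n-1}\E\big(|\Delta_q|\sqrt{\eta_ic_{i+1}}\big)\Big)^2.
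\end{equation}
Thus some choice of mean functions outperforms high-fidelity sampling if and only if $\J_n^\star<\J_\hi$.
\end{thm}

Equation~\eqref{eq:two} is the case $n=2$ of \eqref{eq:Jn}.
To find the size of the optimum, we now specialise to ABC.

Consider an infinite hierarchy, with $\theta\sim\pi$, in which the state at level $\ell\ge1$ contains an output $Y_\ell\in\mathbb R^d$.
Put $\delta_\ell=2^{-\ell}$ and $D_\ell=|Y_\ell-y_0|$.
Drawing a state at level $m$ from a state at any lower level costs $2^{\gamma m}$, where $\gamma>0$.
For a constant $A\ge1$ and an integer $0\le k\le d$, we assume the following.
\begin{itemize}
\item[(A1)] For all $\ell,m\ge1$ and $r\ge\delta_m$,
\[
\E\left[\left(1+\frac{|Y_m-Y_\ell|}{\delta_{\min(\ell,m)}}\right)^{d+3}\I(D_m\le r)\right]\le Ar^d.
\]
\item[(A2)] For all $0\le\ell<m$ and $r\ge\delta_m$, and at every state, $\Prob(D_m\le r\mid X_\ell)\le A(r/\delta_\ell)^k$.
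\end{itemize}
Assumption (A1) says that level $\ell$ has strong error of order $\delta_\ell$ near the data.
With $\ell=m$, it gives $\Prob(D_m\le r)\le Ar^d$.
Assumption (A2) says that the error remaining at level $\ell$ is spread over $k$ dimensions.
It is vacuous when $k=0$, and we call the refinements \emph{non-degenerate} when $k=d$.

Take the tolerance $\epsilon=2^{-j}$ and the weighting $\omega_\hi=\I(D_j\le\epsilon)$.
The high-fidelity model is thus the coarsest one that resolves the tolerance, and one simulation of it costs $\epsilon^{-\gamma}$.
To exclude a trivial target, we assume that, for some $\kappa>0$,
\begin{itemize}
\item[(A3)] $\E\big(|G(\theta)-g|\,\omega_\hi\big)\ge\kappa\epsilon^d$ for every $g\in\mathbb R$.
\end{itemize}
Since $|G|\le1$, it follows that $\kappa\epsilon^d\le Z\le A\epsilon^d$.

Algorithm~\ref{alg:mf} can be run on any set of levels $S\subset\{1,\dots,j\}$ containing $j$.
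Let $\J_n^{\mathrm{opt}}$ be the infimum of its performance over all such sets with $|S|\le n$, and over all importance distributions, lower-level weightings and mean functions.
We also compare it with the following much larger class of methods.

\begin{defn}\label{defn:alg}
At each step, a \emph{simulation algorithm} selects a parameter value or a state that it has already generated, together with a higher level, $m$.
It pays $2^{\gamma m}$ and receives a fresh conditional draw of $X_m$.
Its selections, its almost surely finite stopping time, and its output may depend on all previous draws and on auxiliary randomness.
It has \emph{budget} $C$ if its expected total payment is at most $C$.

It \emph{uses $n$ fidelities} if every draw starts in $S\cup\{0\}$ and ends in $S$, for a set $S$ as above with $|S|\le n$ that is fixed beforehand.
It is \emph{non-branching} if no state above level $0$ is refined twice, so that its draws form separate paths.
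\end{defn}

We write $\lesssim$ for inequality up to a constant factor, and $\asymp$ when this holds in both directions.
Define
\begin{equation}\label{eq:an}
\rho=\frac d{d+\gamma},\qquad a_n=\frac{\gamma}{1-\rho^n}.
\end{equation}

\begin{thm}\label{thm:main}
Suppose that $|G|\le1$ and that (A1)--(A3) hold with $k=d$.
The following statements hold for all $j\ge j_0$, $n\ge1$ and $C>0$, where $j_0$ and the implied constants depend only on $d$, $\gamma$, $A$ and $\kappa$.
\begin{enumerate}
\item[(i)] The optimal cost per unit of precision satisfies $\J_n^{\mathrm{opt}}/Z^2\asymp\epsilon^{-a_n}$.
\item[(ii)] The explicit allocation of Section~\ref{s:impl} attains this order with non-negative weights.
With budget $C$, it satisfies $\E(\hat G-\bar G_\hi)^2\lesssim\epsilon^{-a_n}/C$.
\item[(iii)] Let a simulation algorithm use $n$ fidelities and have budget $C$ under $\Prob$.
There is a hierarchy $\Prob'$, with the same prior and with $1/2\le\mathrm d\Prob'/\mathrm d\Prob\le3/2$, such that under at least one of $\Prob$ and $\Prob'$ its MSE for the corresponding $\bar G_\hi$ is $\gtrsim\min\{1,\epsilon^{-a_n}/C\}$.
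\item[(iv)] For a non-branching algorithm using any levels, the conclusion of (iii) holds with $\epsilon^{-d}$ in place of $\epsilon^{-a_n}$.
\end{enumerate}
\end{thm}

The alternative $\Prob'$ satisfies (A1)--(A3) with constants $3A$ and $\kappa/2$.
Parts (ii) and (iii) therefore give matching bounds in a neighbourhood of every admissible hierarchy.
Part (iv) covers any scheme that only decides how far to refine each path, as lazy ABC and selective refinement do.

\begin{cor}\label{cor:compare}
Under the assumptions of Theorem~\ref{thm:main}, the fully optimised two-model scheme has cost per unit of precision of order $\epsilon^{-(d+\gamma)^2/(2d+\gamma)}$.
A hierarchy reduces this by a factor of order $\epsilon^{-d^2/(2d+\gamma)}$, to $\epsilon^{-\gamma}$.
The order $\epsilon^{-\gamma}$ is reached if and only if
\[
n\ge\frac{\log\log_2(1/\epsilon)}{\log(1+\gamma/d)}-O(1).
\]
\end{cor}
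\begin{proof}
We have $a_2=(d+\gamma)^2/(2d+\gamma)=\gamma+d^2/(2d+\gamma)$.
Also, $\log_2\epsilon^{\gamma-a_n}=j\gamma\rho^n/(1-\rho^n)$, which is bounded exactly when $j\rho^n$ is bounded.
\end{proof}

\subsection{Estimating the exact posterior}
So far the target has been the ABC posterior.
Suppose now that $Y_\ell$ converges in probability to an exact output, $Y$, with density $f(y\mid\theta)$.
Let $\bar G$ be the posterior expectation of $G$ under the likelihood $f(y_0\mid\theta)$.

For $s>0$, let $\mathcal H$ be the class of such hierarchies that satisfy (A1) and (A2), have $\int f(y_0\mid\theta)\,\pi(\mathrm d\theta)\ge1/A$, and for which every $f(\cdot\mid\theta)$ has H\"older norm of order $s$ at most $A$ on the unit ball about $y_0$.
(This norm bounds the derivatives up to order $\lceil s\rceil-1$, and the H\"older constant, of exponent $s-\lceil s\rceil+1$, of the highest of them.)
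Let $\mathcal R(C)$ be the infimum, over simulation algorithms with budget $C$ throughout $\mathcal H$, of their worst-case MSE for $\bar G$ on $\mathcal H$.

\begin{thm}\label{thm:exact}
Let $|G|\le1$, with $G$ not $\pi$-almost surely constant, and let $A$ be sufficiently large in terms of $d$ and $s$. Put
\[
\Lambda=\max\{2s+\gamma,\ 2s+d-k,\ \gamma(s+1)\}.
\]
If $\gamma\notin\{2,d-k\}$, then $\mathcal R(C)\asymp C^{-2s/\Lambda}$ as $C\to\infty$, and Algorithm~\ref{alg:mf} attains this rate.
If $\gamma\in\{2,d-k\}$, the same bounds hold with an extra factor $(\log C)^2$ in the upper bound.
\end{thm}

For non-degenerate refinements and $\gamma<2$, the rate is $C^{-2s/(2s+\gamma)}$.
The cost exponent, $\gamma$, has taken the place of the dimension in the usual nonparametric rate.

\section{Multifidelity implementation}\label{s:impl}

The mean functions that optimise \eqref{eq:Jn} involve the unknown functions $\eta_i$.
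We now show that the optimal order is attained by mean functions that depend on the states only through the distances $D_\ell$.

\subsection{Explicit mean functions}
Let $\epsilon=2^{-j}$, and let the highest level be $T\ge j$.
Let $K$ be bounded and supported on the closed unit ball, and Lipschitz if $T>j$.
Take $q=\pi$, and a set of levels $S\subset\{1,\dots,T\}$ that contains $j,j+1,\dots,T$.
Indexing all quantities by level, we use the weightings
\[
\omega_u=0\quad(u<j),\qquad \omega_u=K\big((Y_u-y_0)/\epsilon\big)\quad(u\ge j),\qquad\omega_\hi=\omega_T.
\]
For consecutive elements $u<v$ of $S\cup\{0\}$, put
\[
r_u=\max(\delta_u,\epsilon),\qquad
\alpha_u=2^{\gamma v}r_u^d,\qquad
\beta_u=\begin{cases}\epsilon^d(\epsilon/\delta_v)^k,&u<j,\\ \epsilon^d(\delta_u/\epsilon)^2,&u\ge j.\end{cases}
\]
These quantities bound the cost and the variance of the step from $u$ to $v$.
Set $N_0=1$ and, for $u\in S$ with $u<T$,
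\begin{equation}\label{eq:N}
N_u=\sqrt{\frac{\alpha_0\beta_u}{\beta_0\alpha_u}}\,\Big(1+\frac{D_u}{r_u}\Big)^{-(d+1)}.
\end{equation}
The mean functions are the ratios $\mu_v=N_v/N_u$ at consecutive levels.
A simulation is therefore likely to be dropped if it is far from the data on the scale of its own error, and to be refined repeatedly if it stays close.
Finally, summing over consecutive pairs, put
\begin{equation}\label{eq:H}
H=\epsilon^{-d}\sum_u\sqrt{\alpha_u\beta_u}
=\sum_{u<j}2^{[(\gamma+k)v-du+(d-k)j]/2}+\sum_{u\ge j}2^{\gamma v/2-(u-j)}.
\end{equation}

\begin{prop}\label{prop:impl}
Suppose that (A1) and (A2) hold for $r\ge\epsilon$.
The expected cost of an iteration is at most $\bar c=(d+1)A\sqrt{\alpha_0/\beta_0}\,\epsilon^dH$, and
\[
\bar c\,\E(\omega_\mf^2)\lesssim A^3\epsilon^{2d}H^2,
\]
with a constant depending only on $d$ and $K$.
With $N=C/\bar c$, Algorithm~\ref{alg:mf} has budget $C$, and $\Var(\hat R)+\Var(\hat Z)\lesssim A^3\epsilon^{2d}H^2/C$.
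\end{prop}

The constant $A$ is needed only to convert a budget into a number of iterations.
By Proposition~\ref{prop:accuracy}, the weights remain unbiased if any of the assumptions or exponents is misspecified.

\subsection{Choice of levels}
For Theorem~\ref{thm:main} we take $T=j$ and $k=d$, and let $K$ be the indicator of the unit ball.
The gaps between the chosen levels should grow geometrically as the fidelity decreases.

\begin{lem}\label{lem:levels}
Let $T=j$ and $k=d$. Define $m_0=j$ and
\[
m_{i+1}=\big\lceil\big((d+\gamma)m_i-a_nj-2d+\gamma i\big)/d\big\rceil.
\]
The set $S$ of positive terms of this sequence has at most $n$ elements, and gives $H^2\lesssim\epsilon^{-a_n}$ with a constant depending only on $d$ and $\gamma$.
\end{lem}
\begin{proof}
The numbers $g_i=j-m_i$ satisfy $g_0=0$ and
\[
d\,g_{i+1}>(d+\gamma)g_i+(a_n-\gamma)j+d-\gamma i.
\]
Since $a_n>\gamma$, induction gives $g_i\ge i$ and $g_{i+1}>g_i+1$.
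Multiply the displayed inequality by $\rho^i/(d+\gamma)$ and sum over $0\le i<n$.
Using the identities
\[
(a_n-\gamma)\sum_{i<n}\rho^i=(d+\gamma)\rho^n,\qquad
\sum_{i<n}\rho^i(d-\gamma i)=(d+\gamma)n\rho^n,
\]
we obtain $g_n>j+n$.
Hence $m_n<0$ and $|S|\le n$.
The step ending at $v=m_i$ starts at $u=\max(m_{i+1},0)$, so $(d+\gamma)v-du\le a_nj+2d-\gamma i$.
By \eqref{eq:H}, $H\le2^{a_nj/2+d}\sum_{i\ge0}2^{-\gamma i/2}$.
\end{proof}

\section{Examples}\label{s:eg}

The following criterion is convenient for checking the assumptions.

\begin{lem}\label{lem:check}
Suppose that, for every $\ell\ge1$ and at every state, the conditional density of $Y$ given $X_\ell$ is at most
\begin{equation}\label{eq:density}
B\,\delta_\ell^{-d}\big(1+|y-Y_\ell|/\delta_\ell\big)^{-(2d+4)}.
\end{equation}
Then (A1) and (A2) hold with $k=d$.
Suppose also that each $f(\cdot\mid\theta)$ is continuous at $y_0$, that the exact posterior exists, and that $G$ is not almost surely constant under it.
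Then, after relabelling level $\ell+\ell_0$ as level $\ell$ for a fixed $\ell_0$, (A1)--(A3) hold for all large $j$, with constants independent of $j$.
\end{lem}

\subsection{Models driven by jump processes}\label{s:levy}
Let $\xi$ be a symmetric pure-jump L\'evy process with L\'evy density $|x|^{-1-p}$ on $0<|x|\le1$, where $0<p<2$.
Let $\zeta$ be a latent variable, independent of $\xi$ given $\theta$, and suppose that we observe
\[
Y=\int_0^1F(\theta,\zeta,t)\,\mathrm d\xi_t\in\mathbb R^d.
\]
Assume that $|F|\le B$ and that $\int_0^1(w\cdot F)^2\,\mathrm dt\ge|w|^2/B$ for all $w\in\mathbb R^d$.
This includes jump-driven Ornstein--Uhlenbeck processes observed at $d$ fixed times, with volatility that may be random but is bounded above and away from zero.

We use the standard approximation that omits small jumps \citep{Asmussen2001}.
Level $\ell$ records $\zeta$ and the jumps larger than $x_\ell=2^{-2\ell/(2-p)}$.
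The expected number of these is of order $2^{\gamma\ell}$, where $\gamma=2p/(2-p)$.
Appendix~\ref{a:examples} shows that \eqref{eq:density} holds, and that $f(\cdot\mid\theta)$ has bounded derivatives of every order.

For instance, $p=2/3$ gives $\gamma=1$.
With $d=10$, the exponents of Theorem~\ref{thm:main} are as follows.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
Number of models, $n$&1&2&3&5&10&$\to\infty$\\
Exponent, $a_n$&11&5.76&4.02&2.64&1.63&1\\
\bottomrule
\end{tabular}
\end{center}
With $s=2$, Theorem~\ref{thm:exact} gives an MSE of $O(C^{-4/5})$ for the exact posterior expectation.
The rate for rejection ABC with an exact simulator of unit cost is $C^{-2/7}$.

\subsection{Numerical solvers with random inputs}
Non-degeneracy can sometimes be arranged by design.
Suppose that $Y=F(\theta,\zeta,U)$, where $U$ is an independent uniform variable on $[0,1]^d$ and $F$ is uniformly bi-Lipschitz in $U$.
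Suppose also that a solver evaluates $F$ to accuracy $\delta_\ell$ at cost $2^{\gamma\ell}$.
Let level $\ell$ record $\zeta$ and only the first $\ell$ binary digits of each coordinate of $U$, in the spirit of random bit algorithms \citep{GHMR2019}, and apply the solver to the truncated input.
Given $X_\ell$, the density of $Y$ is $O(\delta_\ell^{-d})$ and is supported within $O(\delta_\ell)$ of $Y_\ell$.
Thus \eqref{eq:density} holds.

\subsection{Schemes with only a strong error bound}
For approximations such as the Euler--Maruyama scheme, often only unconditional error bounds are known.
These suffice for the rate with $k=0$, up to an arbitrarily small loss in the exponent.

\begin{cor}\label{cor:strong}
In the definition of $\mathcal H$, replace (A1) and (A2) by the conditions that $Y$ has a bounded density and that $\|Y-Y_\ell\|_{L^p}=O(\delta_\ell)$ for every finite $p$.
Then, for each such hierarchy and each $\chi>0$, Algorithm~\ref{alg:mf} attains an MSE of $O(C^{\chi-2s/\Lambda})$, where $\Lambda$ is evaluated at $k=0$.
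\end{cor}

\section{Discussion}\label{s:end}

The cost of ABC is the product of a simulation cost, $\epsilon^{-\gamma}$, and a rejection cost, $\epsilon^{-d}$.
We have shown that, for non-degenerate refinements, $n$ models reduce the excess over the simulation cost to exactly $\epsilon^{-\gamma\rho^n/(1-\rho^n)}$, up to constants.
The algorithm that achieves this needs no learned mean function.
Its weights are non-negative and unbiased, so they are also valid in pseudo-marginal samplers \citep{Andrieu2009}.

Theorem~\ref{thm:performance} holds in the generality of the two-model theorem, but the sharp orders need continuous data and the assumptions of Section~\ref{s:performance}.
Theorem~\ref{thm:exact} shows that some condition such as (A2) is needed to remove $d$ from the exponent.
Our constants may grow exponentially with $d$, and we have not carried out numerical experiments.
The lower bounds concern access through conditional simulation, and do not apply to methods that choose the random inputs of the simulator.
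Sharp constants, and the logarithmic factors in the two borderline cases, remain open.

\appendix
\section{Analytical results: Upper bounds}

\subsection{Theorem~\ref{thm:performance}}
\begin{proof}
Let $s_i=\Var(W_i\mid X_i)$, so that $s_n=0$.
The sum in \eqref{eq:W} is compound Poisson.
Together with Proposition~\ref{prop:accuracy}, this gives
\[
s_i=\frac{\E\big((W_{i+1}-\omega_i)^2\mid X_i\big)}{\mu_i}=\frac{\eta_i+\E(s_{i+1}\mid X_i)}{\mu_i}.
\]
Each state determines its predecessors, so iteration yields $s_1=\sum_{i<n}\E(\eta_i/N_i\mid X_1)$.
This proves \eqref{eq:second}.
Similarly, the expected cost, $t_i$, of evaluating $W_i$ given $X_i$ satisfies $t_n=0$ and $t_i=\mu_i\big(c_{i+1}+\E(t_{i+1}\mid X_i)\big)$.
Hence $t_1=\sum_{i<n}\E(N_ic_{i+1}\mid X_1)$, and \eqref{eq:Jn} follows.

By the Cauchy--Schwarz inequality, \eqref{eq:Jn} is at least \eqref{eq:Jstar}.
Conversely, any positive functions $N_i(X_i)$ arise from the means $\mu_i=N_i/N_{i-1}$, with $N_0=1$. Take
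\[
N_i=|\Delta_q|\sqrt{\frac{\eta_i\bar c_1}{c_{i+1}V_\mf}}+\frac\tau{c_{i+1}},\qquad\tau>0.
\]
The two factors in \eqref{eq:Jn} are then at most $\sqrt{\J_n^\star\bar c_1/V_\mf}+(n-1)\tau$ and $\sqrt{\J_n^\star V_\mf/\bar c_1}$.
Letting $\tau\to0$ completes the proof.
\end{proof}

\subsection{Proposition~\ref{prop:impl}}
\begin{proof}
Put $\psi_0=1$ and $\psi_u=(1+D_u/r_u)^{-(d+1)}$ for $u\ge1$.
By (A1),
\begin{equation}\label{eq:psi}
\E(\psi_u)=(d+1)\int_0^\infty\frac{\Prob(D_u\le xr_u)}{(1+x)^{d+2}}\,\mathrm dx
\le(d+1)Ar_u^d\int_0^\infty\frac{\mathrm dx}{(1+x)^2}=(d+1)Ar_u^d.
\end{equation}
The resulting bound also holds for $u=0$.
The expected cost, $\sum_u2^{\gamma v}\E(N_u)$, is therefore at most $\bar c$.

For consecutive levels $u<v$, write $\eta_u=\E((\lambda_v-\omega_u)^2\mid X_u)$, including $u=0$.
We claim that
\begin{equation}\label{eq:claim}
\E(\eta_u/\psi_u)\lesssim A^2\beta_u.
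\end{equation}
First let $u<j$, so that $\omega_u=0$ and $v\le j$.
We have $|\lambda_v|\lesssim A(\epsilon/\delta_v)^k$.
This follows from (A2) if $v<T$, and is trivial if $v=T=j$.
Since $|\lambda_v|\le\E(|\omega_T|\mid X_v)$,
\[
\E(\eta_u/\psi_u)=\E(\lambda_v^2/\psi_u)\lesssim A(\epsilon/\delta_v)^k\,\E\big(\I(D_T\le\epsilon)/\psi_u\big).
\]
If $u\ge1$ and $D_T\le\epsilon$, then $1+D_u/r_u\le2(1+|Y_T-Y_u|/\delta_u)$.
By (A1), the last expectation is at most $2^{d+1}A\epsilon^d$, and this also holds for $u=0$.

Now let $u\ge j$.
Jensen's inequality gives $\E(\eta_u/\psi_u)\le\E((\omega_T-\omega_u)^2/\psi_u)$.
The difference $\omega_T-\omega_u$ vanishes unless $D_T\le\epsilon$ or $D_u\le\epsilon$.
On either event,
\[
|\omega_T-\omega_u|\lesssim\frac{\delta_u}\epsilon\,\frac{|Y_T-Y_u|}{\delta_u},\qquad
1+\frac{D_u}{r_u}\le2\Big(1+\frac{|Y_T-Y_u|}{\delta_u}\Big).
\]
Applying (A1) on each event gives $\E(\eta_u/\psi_u)\lesssim A(\delta_u/\epsilon)^2\epsilon^d$.
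This proves \eqref{eq:claim}.

By \eqref{eq:second}, \eqref{eq:N} and \eqref{eq:claim},
\[
\E(\omega_\mf^2)=\sum_u\E(\eta_u/N_u)\lesssim A^2\sqrt{\beta_0/\alpha_0}\,\epsilon^dH,
\]
which gives the bound on $\bar c\,\E(\omega_\mf^2)$.
Finally, $N\hat R$ and $N\hat Z$ are compound Poisson sums and $|G|\le1$.
Both $\hat R$ and $\hat Z$ therefore have variance at most $\E(\omega_\mf^2)/N$.
\end{proof}

\subsection{Theorem~\ref{thm:main}: upper bounds}
\begin{proof}
Use the levels of Lemma~\ref{lem:levels}.
The weights are non-negative by Proposition~\ref{prop:accuracy}.
Since $|\Delta|\le2$ and $Z\ge\kappa\epsilon^d$, Proposition~\ref{prop:impl} gives $\J/Z^2\lesssim H^2\lesssim\epsilon^{-a_n}$.
The estimates $\hat R$ and $\hat Z$ are unbiased for $Z\bar G_\hi$ and $Z$.
Lemma~\ref{lem:ratio} and Proposition~\ref{prop:impl} then give the MSE bound in (ii).
\end{proof}

\subsection{Theorem~\ref{thm:exact}: upper bound}\label{a:exactupper}
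\begin{proof}
Choose a Lipschitz kernel, $K$, supported on the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil-1$.
A suitable polynomial multiplied by $(1-|z|^2)_+$ has these properties.
Let $j$ be the largest integer with $2^{\Lambda j}\le C$, let $T=j+\lceil sj\rceil$, and let $S=\{1,\dots,T\}$.

For $m\ge j$, the Lipschitz property and (A1) give $\E|\omega_{m+1}-\omega_m|\lesssim A\epsilon^{d-1}\delta_m$.
Summing over $m\ge T$ and using $Y_m\to Y$, we find
\[
\epsilon^{-d}\,\E\big|\omega_T-K((Y-y_0)/\epsilon)\big|\lesssim A\delta_T/\epsilon\le A\epsilon^s.
\]
By Taylor's theorem, $\epsilon^{-d}\E\big(K((Y-y_0)/\epsilon)\mid\theta\big)=f(y_0\mid\theta)+O(\epsilon^s)$, uniformly in $\theta$.
Thus $\epsilon^{-d}\hat R$ and $\epsilon^{-d}\hat Z$ have bias $O(A\epsilon^s)$ for the numerator and denominator of $\bar G$.
Rescaling both estimates does not change $\hat G$, and the exact denominator is bounded below.
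Lemma~\ref{lem:ratio} and Proposition~\ref{prop:impl} give
\begin{equation}\label{eq:mse}
\E(\hat G-\bar G)^2\lesssim A^2\epsilon^{2s}+A^3H^2/C.
\end{equation}
Here the displayed powers of $A$ account for the whole dependence on the constant in (A1) and (A2).

By \eqref{eq:H},
\[
H\lesssim2^{(d-k)j/2}\sum_{v=1}^j2^{(\gamma+k-d)v/2}+2^j\sum_{v=j+1}^T2^{(\gamma/2-1)v}.
\]
If $\gamma\ne d-k$, the square of the first term is $O(2^{\max(\gamma,d-k)j})$.
The square of the second is $O(2^{\gamma j})$ for $\gamma<2$, and $O(2^{(\gamma(s+1)-2s)j})$ for $\gamma>2$.
Hence $H^2\lesssim\epsilon^{2s-\Lambda}$, with an extra factor $j^2$ in the borderline cases.
Since $\epsilon^{-\Lambda}\asymp C$, the result follows from \eqref{eq:mse}.
\end{proof}

\section{Analytical results: Lower bounds}

We use the two-point method \citep[Chapter~2]{Tsybakov2009}.
As in efficiency bounds for adaptive experiments \citep{Armstrong2022}, we choose a perturbation about which no available action gives much information per unit of cost.

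Suppose that the output of an algorithm has laws within total variation distance $1/2$ under two hierarchies, and that the two targets differ by $x$.
The events that the output is at least $x/2$ from the respective targets cover the sample space.
One of them therefore has probability at least $1/4$ under its own hierarchy, and so
\begin{equation}\label{eq:twopoint}
\text{the larger of the two MSEs is at least }x^2/16.
\end{equation}

\begin{lem}\label{lem:tilt}
Let $h$ be a function of the path with $|h|\le1$ and $\E(h\mid\theta)=0$, and write $h_\ell=\E(h\mid X_\ell)$.
Suppose that an algorithm has budget $C$ under $\Prob$, and that
\begin{equation}\label{eq:tau}
\Var(h_m\mid X_\ell)\le\tau^22^{\gamma m}
\end{equation}
for every draw from level $\ell$ to level $m$ that it may make.
If $0<t\le1/2$ and $8t^2\tau^2C\le1$, then the laws of its output under $\Prob$ and $\Prob'=(1+th)\Prob$ are within total variation distance $1/2$.
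\end{lem}
\begin{proof}
The likelihood ratio of a draw is $\varrho=(1+th_m)/(1+th_\ell)$, which has conditional mean one under $\Prob$.
The Kullback--Leibler divergence of the draw is
\[
\E(-\log\varrho\mid X_\ell)\le\E\Big(\frac{(1-\varrho)^2}\varrho\,\Big|\,X_\ell\Big)
=\E\Big(\frac{t^2(h_m-h_\ell)^2}{(1+th_m)(1+th_\ell)}\,\Big|\,X_\ell\Big)\le4t^2\tau^22^{\gamma m}.
\]
The algorithm uses the same selection rules under both laws.
By the chain rule, the divergence of any finite number of steps, padded with empty steps after stopping, is at most $4t^2\tau^2C\le1/2$.
The same bound holds for the complete record, whose divergence is the increasing limit of these.
Pinsker's inequality, which bounds total variation by the square root of half the divergence, completes the proof.
\end{proof}

\subsection{Theorem~\ref{thm:main}: lower bounds}
\begin{proof}
\emph{The perturbation.}
Let $B=8A/\kappa$, and let $j_0$ be the least integer with $AB^d2^{-dj_0}\le1/4$.
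For levels $0\le u<v\le j$ with $v-u\ge j_0$, define
\[
\mathcal E=\{D_v\le B\delta_v\},\qquad
h=\mathrm{sign}(\Delta(\theta))\,\big[\I(\mathcal E)-\Prob(\mathcal E\mid X_u)\big].
\]
Then $|h|\le1$, with $h_\ell=0$ for $\ell\le u$ and $h_\ell=h$ for $\ell\ge v$.
By (A2),
\begin{equation}\label{eq:small}
\E(h^2\mid X_u)\le\Prob(\mathcal E\mid X_u)\le AB^d2^{-d(v-u)}\le1/4.
\end{equation}
If $D_j\le\epsilon$ and $\mathcal E$ fails, then $1+|Y_j-Y_v|/\delta_v>B$.
By (A1) and (A3),
\[
\E\big(|\Delta|\,\omega_\hi\I(\mathcal E^c)\big)\le2A\epsilon^d/B\le\tfrac14\E(|\Delta|\,\omega_\hi).
\]
Combining this with \eqref{eq:small} gives
\begin{equation}\label{eq:shift}
\E(\Delta\,\omega_\hi h)\ge\tfrac12\E(|\Delta|\,\omega_\hi)\ge\tfrac12\kappa\epsilon^d.
\end{equation}
For $0<t\le1/2$, the hierarchy $\Prob'=(1+th)\Prob$ has the same prior, and its normalising constant is at most $3A\epsilon^d/2$.
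Since $\E(\Delta\,\omega_\hi)=0$, its target exceeds $\bar G_\hi$ by at least $t\kappa/(3A)$.

\emph{The choice of $u$ and $v$.}
Let $S=\{\ell_1<\dots<\ell_{n'}=j\}$, where $n'\le n$, and put $\ell_0=0$.
The sum
\[
\sum_{i=1}^{n'}\rho^{n'-i}\big[(d+\gamma)\ell_i-d\ell_{i-1}\big]
\]
telescopes to $(d+\gamma)j$.
Its coefficients add up to $(d+\gamma)/a_{n'}$.
Some $i$ therefore satisfies
\begin{equation}\label{eq:gap}
(d+\gamma)\ell_i-d\ell_{i-1}\ge a_{n'}j\ge a_nj.
\end{equation}

If $\ell_i-\ell_{i-1}\ge j_0$, take $(u,v)=(\ell_{i-1},\ell_i)$.
No element of $S$ lies strictly between $u$ and $v$, so a permitted draw with $h_m\ne h_\ell$ has $\ell\le u$ and $m\ge v$.
By \eqref{eq:small}, condition \eqref{eq:tau} holds with $\tau^2=AB^d2^{du-(d+\gamma)v}\lesssim\epsilon^{a_n}$.

Otherwise, \eqref{eq:gap} implies that $a_nj\le\gamma j+dj_0$, and we take $(u,v)=(j-j_0,j)$.
A draw with $h_m\ne h_\ell$ has $m>u$, and $|h|\le1$.
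Thus \eqref{eq:tau} holds with $\tau^2=2^{-\gamma(j-j_0)}\lesssim\epsilon^{a_n}$.

\emph{Part (iii).}
Take $t=\min\{1/2,(8\tau^2C)^{-1/2}\}$, and apply Lemma~\ref{lem:tilt} and \eqref{eq:twopoint}.

\emph{Part (i).}
Index the states by their positions in $S$, and put $\omega_0=0$ and $\eta_0=\E(\lambda_1^2\mid\theta)$.
The Cauchy--Schwarz inequality bounds the first term of \eqref{eq:Jstar} from below.
Changing measure from $q$ to $\pi$ then gives, for every $q$,
\[
\sqrt{\J_{n'}^\star}\ge\sum_{i=0}^{n'-1}\E\big(|\Delta|\sqrt{\eta_ic_{i+1}}\big),
\]
where the expectations are under the prior.
The increments $h_{i+1}-h_i$ sum to $h$ and have conditional mean zero.
By the conditional Cauchy--Schwarz inequality and \eqref{eq:tau},
\[
\E(\Delta\,\omega_\hi h)=\sum_{i=0}^{n'-1}\E\big(\Delta(\lambda_{i+1}-\omega_i)(h_{i+1}-h_i)\big)
\le\tau\sum_{i=0}^{n'-1}\E\big(|\Delta|\sqrt{\eta_ic_{i+1}}\big).
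\]
Together with \eqref{eq:shift} and $Z\le A\epsilon^d$, this gives $\J_{n'}^\star/Z^2\ge\kappa^2/(4A^2\tau^2)\gtrsim\epsilon^{-a_n}$.

\emph{Part (iv).}
Take $(u,v)=(0,j)$.
A non-branching algorithm can be reproduced by drawing each of its paths in full when that path is started, and revealing the states when they are requested.
Each path costs at least one, so at most $C$ paths are started on average.
By the calculation in Lemma~\ref{lem:tilt} and by \eqref{eq:small}, each complete path contributes divergence at most $4t^2AB^d\epsilon^d$.
The argument for (iii) now applies with $\tau^2=AB^d\epsilon^d$.
\end{proof}

\subsection{Theorem~\ref{thm:exact}: lower bound}
\begin{proof}
By translation, take $y_0=(1/3,\dots,1/3)$.
Let $j\ge1$ be the least integer with $2^{\Lambda j}\ge8C$, and put $\epsilon=2^{-j}$ and $t=\epsilon^s/2$.
The ball of radius $\epsilon/4$ about $y_0$ lies inside one dyadic cube of side $\epsilon$.
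Choose a smooth function, $\Phi$, supported on the ball of radius $1/4$, such that $\varphi=\partial_1\Phi$ satisfies $|\varphi|\le1$ and $\varphi(0)>0$.
Then $\int\varphi=0$ and $|\Phi|\le1$.
Put $\sigma(\theta)=\mathrm{sign}(G(\theta)-\E G)$, where the expectation is under the prior.

In each case below, the first hierarchy has $Y=U$, where $U$ is uniform on $[-2,2)^d$ and independent of $\theta$.
Its target is $\E G$.
In the second hierarchy, the density of $Y$ on that cube is
\begin{equation}\label{eq:alt}
4^{-d}\big[1+t\sigma(\theta)\varphi((y-y_0)/\epsilon)\big].
\end{equation}
This has bounded H\"older norm of order $s$, and its target exceeds $\E G$ by at least $\frac23t\varphi(0)\,\E|G-\E G|\gtrsim\epsilon^s$.

All the hierarchies will satisfy $|Y-Y_\ell|\lesssim\delta_\ell$ surely.
Since the density of $Y$ is bounded, this gives (A1).
Given $X_\ell$, the last $k$ coordinates of $Y$ will have density $O(\delta_\ell^{-k})$, which gives (A2).
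The constants depend only on $d$ and $s$, so the hierarchies belong to $\mathcal H$.
By \eqref{eq:twopoint}, it remains to bound the total variation distance by $1/2$, because $\epsilon^{2s}\asymp C^{-2s/\Lambda}$.

\emph{Case $\Lambda=2s+\gamma$.}
Let $X_\ell$ reveal the dyadic cube of side $\delta_\ell$ that contains $U$, and let $Y_\ell$ be its lower corner.
Obtain the second hierarchy as $(1+th)\Prob$, with $h=\sigma(\theta)\varphi((U-y_0)/\epsilon)$.
Then $h_m=0$ for $m\le j$, so \eqref{eq:tau} holds with $\tau^2=\epsilon^\gamma$.
Since $8t^2\tau^2C\le8\epsilon^\Lambda C\le1$, Lemma~\ref{lem:tilt} applies.

\emph{Case $\Lambda=2s+d-k$.}
Here $k<d$.
Reveal the first $d-k$ coordinates of $U$ exactly at level $1$, and reveal the others dyadically as before.
In $h$ and in \eqref{eq:alt}, use a function $\varphi$ of the first $d-k$ coordinates only.
Then $h$ is a function of $X_1$, so $h_m=h_\ell$ unless $\ell=0$.
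Also, $\E(h^2\mid\theta)\le\epsilon^{d-k}$.
Lemma~\ref{lem:tilt} applies with $\tau^2=\epsilon^{d-k}$.

\emph{Case $\Lambda=\gamma(s+1)$.}
Start from the dyadic hierarchy of the first case, and define
\[
\Psi(y)=y+t\sigma(\theta)\,\epsilon\,\Phi((y-y_0)/\epsilon)\,e_1,
\]
where $e_1$ is the first coordinate vector.
This map changes only the first coordinate, in which its derivative lies in $[1/2,3/2]$.
It is thus a uniformly bi-Lipschitz bijection of the cube, and it moves each point by at most $t\epsilon$.
The variable $\Psi^{-1}(U)$ has density \eqref{eq:alt}.

Choose $m$ with $\delta_{m+1}<t\epsilon\le\delta_m$.
In the second hierarchy, keep the states at levels up to $m$ unchanged, and replace $Y_\ell$ by $\Psi^{-1}(Y_\ell)$ for $\ell>m$.
The exact output is then $\Psi^{-1}(U)$, and the stated error and density bounds hold at every level.
Runs on the two hierarchies can be coupled to agree until the first draw above level $m$.
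By Markov's inequality, such a draw is made with probability at most $C\delta_{m+1}^\gamma\le C\epsilon^{\gamma(s+1)}\le1/8$.
\end{proof}

\section{Analytical results: Examples}\label{a:examples}

\subsection{Lemma~\ref{lem:check}}
\begin{proof}
By \eqref{eq:density}, $\E\big((1+|Y-Y_m|/\delta_m)^{d+3}\mid X_m\big)\lesssim1$.
There is therefore a constant $B'$ such that $\mathcal E_m=\{|Y-Y_m|\le B'\delta_m\}$ has probability at least $1/2$ given $X_m$.
Averaging \eqref{eq:density} at level $1$ shows that $f(y\mid\theta)$ is bounded.
For every $y$, and for $0\le\ell<m$ and $r\ge\delta_m$, it follows that
\[
\Prob(|Y_m-y|\le r\mid X_\ell)\le2\,\Prob\big(|Y-y|\le(1+B')r\mid X_\ell\big)\lesssim(r/\delta_\ell)^d.
\]
This proves (A2).
Taking $\ell=0$ and repeating the calculation in \eqref{eq:psi} gives $\E\big((1+|y-Y_m|/\delta_m)^{-(d+1)}\big)\lesssim\delta_m^d$ for all $y$ and $m\ge1$.
Integrating \eqref{eq:density} over a ball, we obtain
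\begin{equation}\label{eq:local}
\E\big[(1+|Y-Y_\ell|/\delta_\ell)^{d+3}\,\I(|Y-y_0|\le r)\big]\lesssim r^d\qquad(r>0).
\end{equation}

For $\ell\le m$, the integrand in (A1) is a function of $X_m$.
Multiplying it by $\I(\mathcal E_m)$ therefore reduces its expectation by at most a factor of two.
On $\mathcal E_m$, it is bounded by a constant times the integrand of \eqref{eq:local} with radius $(1+B')r$.
For $\ell>m$, the triangle inequality through $Y$ gives $\E\big((1+|Y_m-Y_\ell|/\delta_m)^{d+3}\mid X_m\big)\lesssim1$, and $\Prob(D_m\le r)\lesssim r^d$.
This proves (A1).

For (A3), choose sets $\Theta_+$ and $\Theta_-$ of positive posterior mass such that $\inf_{\Theta_+}G>\sup_{\Theta_-}G$.
By Fatou's lemma, there is $b>0$ such that $\Prob(\theta\in\Theta_\pm,\,|Y-y_0|\le\epsilon/2)\ge b\epsilon^d$ for small $\epsilon$.
By \eqref{eq:local} and Markov's inequality,
\[
\Prob\big(|Y-y_0|\le\epsilon/2,\ |Y-Y_{j+\ell_0}|>\epsilon/2\big)\lesssim2^{-\ell_0}\epsilon^d.
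\]
For a large fixed $\ell_0$, we deduce that $\Prob(\theta\in\Theta_\pm,\,D_{j+\ell_0}\le\epsilon)\ge b\epsilon^d/2$.
Every $g$ is bounded away from the values of $G$ on one of the two sets, by a margin independent of $g$, which gives (A3).
Relabelling preserves \eqref{eq:density}, with $B$ multiplied by $2^{d\ell_0}$, and multiplies all costs by a constant.
\end{proof}

\subsection{Models driven by jump processes}
Given $X_\ell$, the variable $(Y-Y_\ell)/\delta_\ell$ is centred and infinitely divisible.
Its jumps are at most $Bx_\ell/\delta_\ell\le B$, and its variance is $O(x_\ell^{2-p}/\delta_\ell^2)=O(1)$.
Its cumulants of each order, and hence its moments, are therefore uniformly bounded.

Write $a=|w\cdot F(\theta,\zeta,t)|$.
Restricting the integral to $|x|\le\min(x_\ell,\delta_\ell/a)$ gives
\[
\int_{|x|\le x_\ell}\big(1-\cos(ax/\delta_\ell)\big)|x|^{-1-p}\,\mathrm dx
\gtrsim\min(a^2,a^p)\ge a^2\min\{1,(B|w|)^{p-2}\}.
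\]
After integration over $t$, the characteristic function is at most $\exp(-c\min(|w|^2,|w|^p))$ for a constant $c>0$.
The variable is thus a sum of two independent, identically distributed parts, each with bounded moments and, by Fourier inversion, a bounded density.
At a point $z$, the density of the sum is at most twice this density bound, multiplied by the probability that one part has norm at least $|z|/2$.
Markov's inequality gives \eqref{eq:density}.
The same bound on the characteristic function shows that all derivatives of $f(\cdot\mid\theta)$ are uniformly bounded.

\subsection{Corollary~\ref{cor:strong}}
\begin{proof}
Fix $0<\chi'<1$, and let $r\ge\max(\delta_m,\epsilon)$.
The density bound and the moment bound of order $d/\chi'$ give
\[
\Prob(D_m\le r)\le\Prob\big(|Y-y_0|\le2\epsilon^{-\chi'}r\big)+\Prob\big(|Y-Y_m|>\epsilon^{-\chi'}\delta_m\big)\lesssim\epsilon^{-d\chi'}r^d.
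\]
By H\"older's inequality, the left side of (A1) is $O(\Prob(D_m\le r)^{1-\chi'})=O(\epsilon^{-2d\chi'}r^d)$.
Thus (A1) holds for $r\ge\epsilon$ with constant $O(\epsilon^{-2d\chi'})$, and (A2) holds trivially for $k=0$.
Appendix~\ref{a:exactupper} uses only such radii.
The result follows from \eqref{eq:mse} on taking $\chi'$ small.
\end{proof}

\end{document}
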